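# On the Number of Bits Needed to Restart after K Local Updates in High-Dimensional Non-Convex Training

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantized Parallel Restarted SGD lets every worker take $K$ local steps and then restart from a quantized model. We ask how much of the local progress can survive the restart. We consider all *restarted* algorithms, in which a worker carries $b$ new bits per coordinate from each round into later rounds, under any encoding and any network topology. For smooth non-convex objectives in high dimension, with identical workers and exact gradients, the optimal squared gradient norm after $N$ rounds is
$$\Theta\left(\frac{L\Delta}{K+NK\min\{1,\ b/\log 2K\}}\right),$$
where $L$ is the smoothness constant and $\Delta$ is the initial gap. Thus $\Theta(\log K)$ bits per coordinate are necessary and sufficient for the full speedup from local updates. We also determine the optimal rate with stochastic gradients when rounds are long relative to the noise. Finally, we show that the Ring All-Reduce algorithm of Wu et al. can fall far short of the optimum. With $M$ identical workers, exact gradients, a constant stepsize and $s\ge\sqrt d$ quantization levels in high dimension $d$, each round after the first is worth only $O(Ms^2/d)$ gradient steps in the worst case, however large $K$ is.

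## I. Introduction

Local updates and quantization are the two standard ways to reduce communication in distributed training. Wu et al. [1] combine them in Quantized Parallel Restarted SGD (QPRSGD), for both Ring All-Reduce and gossip. In both versions a worker performs $K$ local steps, discards its local model, and restarts from a point determined by quantized messages.

The main claims of [1] concern the gain from $K$. The reported rates are $O(1/\sqrt{NKM})$ for the ring and $O(1/\sqrt{NK^2M})$ for gossip. The second is stated for bounded $K$, and the sample lower bound of [7] already prevents it from holding uniformly in $K$. Both analyses also require the stepsize $\gamma$ to satisfy $\gamma KL=O(1)$. A whole round then covers no more ground than a constant number of ordinary gradient steps.

Without quantization, this stepsize restriction can be unnecessary. Identical workers with exact gradients simply run gradient descent and reach $O(L\Delta/(NK))$. One might hope that a better analysis or a better quantizer gives the same rate with a constant number of bits per coordinate. We prove that no restarted algorithm can.

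| Reference | Result | Compression | Memory between rounds |
|---|---|---|---|
| Wu et al. [1] | Upper bounds for $\gamma KL=O(1)$ | QSGD | Restarted |
| Huang et al. [9] | Lower bound, heterogeneous data | Worst compressor in a class | Unlimited |
| Tyurin [11] | Lower bound, identical data | Random sparsification | Unlimited |
| **This paper** | Matching bounds in $N,K,b$, identical data | Every encoding | Restarted |

*Table I: Scope of the closest results for non-convex objectives.*

We make three contributions.

- **A lower bound for all restarted algorithms.** In dimension $d\gtrsim(N+K)\log(2NKM)$, we lower bound the error of every restarted algorithm, including randomized ones with arbitrary local solvers. With exact gradients, saving $K$ steps of progress costs $\Omega(d\log K)$ bits, and this cost recurs throughout training. The bound extends to noise variance $\sigma^2\lesssim KL\Delta/(N\log^2(16NM))$ (Theorem 1).
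- **A matching algorithm.** For identical workers, a simple restarted algorithm attains the bound up to an absolute constant for every bit budget.
- **A failure of the ring algorithm.** For $s^2\ge d\gtrsim NM^2$ and a constant stepsize with $\gamma KL\gtrsim Ms^2/d$, we construct an objective on which the ring algorithm of [1] achieves no more in $N$ rounds, up to a constant, than gradient descent guarantees in one. This determines its worst-case rate with identical workers and exact gradients up to a factor $O(M)$ (Theorem 2).

Section II reviews related work and Section III defines the model. Section IV presents the results and Section V concludes. The lemmas are proved in the Appendix.

## II. Related Work

**Local updates with quantization.** QPRSGD builds on QSGD [2] and parallel restarted SGD [3]. FedPAQ [4] and Qsparse-local-SGD [5] are related server-based methods. These works prove upper bounds.

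**Oracle lower bounds.** Carmon et al. [6] prove the optimality of gradient descent with a chain that exposes one hidden direction per query. Arjevani et al. [7] slow the chain down with a Bernoulli oracle and gate it with smooth indicators. We use all three ideas. Woodworth et al. [8] treat intermittent communication for convex problems, with messages of unlimited precision.

**Lower bounds under compression.** Huang et al. [9] and Gruntkowska et al. [10] analyze heterogeneous workers under sparsifying compressors. The closest results are Tyurin's [11], [12], which allow identical workers. His chain requires several consecutive coordinates to be known before it advances, an idea related to our locks below. The bound in [11] covers zero-respecting algorithms with random sparsification. It allows unlimited local memory, so it charges nothing for communication when gradients are exact. Our model is incomparable: it restricts memory as QPRSGD does, but allows all encodings and all query points. Bounds for arbitrary encodings are known for convex problems, for example [13]–[15]. We know of no earlier result that makes the required precision grow with the number of local updates.

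**Other techniques.** Embedding a discrete search problem in a smooth function goes back at least to Vavasis [16]. Enumerating advice strings and counting successful guesses are standard in cryptographic lower bounds; see [17]. Our upper bound uses the usual descent inequality for normalized steps; see [18].

## III. Preliminary

**Problem Setting.** All $M$ workers share an objective $F:\mathbb R^d\to\mathbb R$ with $L$-Lipschitz gradient and $F(0)-\inf F\le\Delta$. A query at $x$ returns $f(x,\xi)$ and $\nabla f(x,\xi)$ for a fresh sample $\xi$. Both are unbiased, and
$$\mathbb E\|\nabla f(x,\xi)-\nabla F(x)\|^2\le\sigma^2 .$$
This is Assumption 1 of [1] with heterogeneity $\kappa=0$, so our lower bounds hold for every $\kappa\ge0$.

**Restarted Algorithms.** Fix an integer $B=bd\ge1$. An algorithm has a shared random seed and runs for $N$ rounds. Each worker holds a *record*, which is initially empty. A round has two steps.

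- **(Compute):** Each worker makes $K$ adaptive queries. They may depend on its identity, the seed, its record, and the answers it has received in this round.
- **(Restart):** A string of $B$ bits is appended to each record. It may be any function of the seed and of all answers received so far by all workers.

The output $\hat x$ is any function of the seed and all answers. Records are never erased, and different workers may receive different strings.

Both algorithms of [1] are restarted when norms are sent with finite precision. On the ring, the appended string is the all-gather message. Under gossip, it is the worker's own quantized increment.

The *error* of an algorithm is the infimum of all $\varepsilon$ such that $\Pr(\|\nabla F(\hat x)\|^2\le\varepsilon)\ge1/2$ on every instance. Let $\mathcal E$ be the infimum of the error over restarted algorithms. The output may be a random iterate, so lower bounds on $\mathcal E$ also apply, up to a constant, to the averaged criteria of [1].

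**Quantization Method.** For an integer $s\ge1$, the QSGD quantizer $Q_s(v)$ rounds each coordinate of $v$, independently and without bias, to an adjacent multiple of $\|v\|/s$. We set $Q_s(0)=0$.

**Definition and Notation.**

- Logarithms are in base 2, and $\|\cdot\|$ is the Euclidean or operator norm.
- The letters $c,C$ denote positive absolute constants, and $\asymp$ denotes equality up to such constants.
- For $k\in\{1,\dots,K\}$,
$$N_k=1+N\min\Big\{1,\frac b{\log 2k}\Big\},\qquad \varepsilon_k=\frac{L\Delta}{kN_k}.$$
Both sequences are nonincreasing in $k$, and $N_k\le 2N$.

## IV. The Cost of Restarting

### A. Arbitrary Restarted Algorithms

#### 1) Model Design

The hard objective is a sequence of $n$ puzzles, each worth about $k$ gradient steps. A puzzle consists of $m\asymp\log 2k$ secret *digits* of $\Omega(d)$ bits each. The digits occupy the same coordinates, at geometrically decreasing scales. Each digit is guarded by a lock with $\ell\asymp k/m$ secret *pins*, and a query exposes at most one pin. One round is too short to open all the locks, so a worker can finish only if its record supplies $\Omega(md)$ bits about the puzzle. All puzzles reuse the same coordinates.

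**Profiles.** Fix the following $C^\infty$ functions on $\mathbb R$.

- $\psi$ is nondecreasing, equals $0$ on $(-\infty,0]$, and equals $1$ on $[1,\infty)$.
- $\rho$ is nondecreasing, equals $0$ on $(-\infty,1]$, is constant on $[5,\infty)$, and has $\rho'\ge1$ on $[2,4]$.
- $\phi$ is nonincreasing, equals a constant $\phi_0$ on $(-\infty,1]$, vanishes on $[85,\infty)$, and has $\phi'\le-1$ on $[4,84]$.
- $\zeta(t)=\int_0^t\psi(t'-21)\,dt'$.

For every $q$, fix a set $\mathcal C_q\subset\mathbb R^q$ of $2^q$ points with norms at most $20$ and pairwise distances greater than $10$. Such a set exists because the balls of radius $10$ around a maximal separated set cover the ball of radius $20$.

**Registers.** A list of *keys* $u_1,\dots,u_t\in\mathcal C_q$ and a number $a\ge1$ define distances $r_j$ and a wall $Z$, in one of two layouts.

- *Flat.* The variable is $v\in(\mathbb R^q)^t$, and
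$$a_j=a,\qquad r_j(v)=\|v_j/a-u_j\|,\qquad Z(v)=\sum_j a\,\zeta(\|v_j\|/a).$$
- *Nested.* The variable is $v\in\mathbb R^q$, and
$$a_j=32^{t-j}a,\qquad r_j(v)=\frac1{a_j}\Big\|v-\sum_{i\le j}a_iu_i\Big\|,\qquad Z(v)=a_1\zeta(\|v\|/a_1).$$

In both layouts, put
$$\delta_j=\psi(r_j-2),\qquad \chi_j=\psi\Big(1-\sum_{i<j}\delta_i\Big)\,\psi(r_j-3).$$
If $\chi_j\ne0$, then $j$ is the first index with $r_j\ge3$. Hence at most one $\chi_j$ is nonzero at any point.

**Parameters.** Assume
$$d\ge210\,(N+K)\log(2NKM).\tag{1}$$
Given $k\le K$, set
$$m=\Big\lceil\frac{\log2k}{20}\Big\rceil,\quad \ell=\Big\lceil\frac{4k}m\Big\rceil,\quad h=\Big\lfloor\frac d{3\ell}\Big\rfloor,\quad h_0=\lceil16\log(2NKM)\rceil,$$
$$J=1+\Big\lfloor\frac{m\ell h}{16B}\Big\rfloor,\qquad n=\lceil N/J\rceil .$$
Since $m\le32^{m-1}\le(2k)^{1/4}$, we have
$$32^{m-1}\sqrt k\le\ell\le4k,\qquad 4k\le m\ell\le6k.\tag{2}$$
By (1), $h\ge h_0$, $nh_0\le d/3$ and $d/6\le\ell h\le d/3$. Therefore $J\ge\max\{1,m/(96b)\}$, which gives $n\le CN_k$.

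**The objective.** Write $x=(y,z,v)$ and ignore any remaining coordinates. Draw the following keys independently and uniformly.

| Variable | Layout | Lists of keys |
|---|---|---|
| $v\in(\mathbb R^{h_0})^n$ | flat, $a=\sqrt k$ | *stage keys* $u_1,\dots,u_n\in\mathcal C_{h_0}$ |
| $z\in\mathbb R^{\ell h}$ | nested, $a=\sqrt k$ | for each $i\le n$, *digits* $u_{i1},\dots,u_{im}\in\mathcal C_{\ell h}$ |
| $y\in(\mathbb R^h)^\ell$ | flat, $a=1$ | for each $(i,j)$, *pins* $u_{ij1},\dots,u_{ij\ell}\in\mathcal C_h$ |

*Puzzle $i$* consists of the digits and pins whose first index is $i$. The functions $r,\delta,\chi$ carry the indices of their keys. With $a_j=32^{m-j}\sqrt k$, define
$$\theta_{ij}=\psi\Big(1-\frac2\ell\sum_l\delta_{ijl}\Big),\qquad\theta_i=1-\delta_{im},$$
and
$$\begin{aligned}
H_{ij}&=A_1\sum_l\rho(r_{ijl})+\sum_l\chi_{ijl}\big[\phi_0-\phi(r_{ijl})\big],\\
G_i&=A_2\ell\sum_j\rho(r_{ij})+\sum_j\chi_{ij}\big[H_{ij}+a_j(\phi_0-\theta_{ij}\phi(r_{ij}))\big],\\
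\Psi&=A_3k\sum_i\rho(r_i)+\sum_i\chi_i\big[G_i+\sqrt k\,(\phi_0-\theta_i\phi(r_i))\big].
\end{aligned}\tag{3}$$
The absolute constants $A_1,A_2,A_3$ are chosen in Appendix C. Let $F$ be $\Psi$ plus the three walls. For $\xi\sim\mathrm{Bernoulli}(p)$, the oracle is
$$f(x,\xi)=F(x)+(1-\xi/p)\,U(x),\qquad U=\sum_{i,j,l}\chi_i\chi_{ij}\chi_{ijl}\,\phi(r_{ijl}).$$
It is exact when $p=1$.

#### 2) Theoretical Analysis

The first three lemmas describe the geometry.

**Lemma 1.** *In either layout the following hold.*

1. *A point determines, without reference to the keys, guesses $\hat u_j\in\mathcal C_q$ such that $r_j\le5$ implies $\hat u_j=u_j$. In the nested layout it implies $\hat u_i=u_i$ for all $i\le j$.*
2. *The vectors $\nabla Z$ and $\{\nabla r_j:r_j\ge1\}$ have pairwise nonnegative inner products.*
3. *If $\|\nabla Z\|<1$ and $r_i\le2$ for all $i<j$, then $r_j\le84$.*
4. *Every partial sum of the $\rho(r_j)$, or of the $\delta_j$, has Hessian norm at most $C/a^2$.*

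We say that $x$ *matches* a key if the corresponding guess equals that key. It *solves* puzzle $i$ if it matches all $m$ digits of that puzzle.

**Lemma 2.** *For an absolute constant $C_0\ge1$, the function $F$ is $C_0$-smooth, $F(0)-\inf F\le C_0kN_k$, and the oracle has variance at most $C_0(1-p)/p$.*

**Lemma 3.** *If $x$ does not match $u_n$, then $\|\nabla F(x)\|\ge1$.*

Among the profiles applied to distances, only $\phi$ varies at distance greater than $5$. Accordingly, we say that a query $(x,\xi)$ *reveals* $u_i$, $u_{ij}$ or $u_{ijl}$ if, respectively,
$$\chi_i\theta_i,\qquad\chi_i\chi_{ij}\theta_{ij},\qquad\xi\chi_i\chi_{ij}\chi_{ijl}\tag{4}$$
is nonzero at $x$. The definitions and Lemma 1 give three rules.

- A query that reveals $u_i$ solves puzzle $i$.
- A query that reveals $u_{ij}$ matches more than $\ell/2$ of the pins $u_{ij1},\dots,u_{ij\ell}$.
- A query reveals at most one pin, and none if $\xi=0$.

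For the analysis we also allow a key to be *blank*. No point matches a blank key, and every distance that depends on it is $+\infty$.

**Lemma 4.** *Suppose two assignments of keys differ only on a set $S$, and a query neither matches nor reveals any key of $S$ under either assignment. Then it receives the same answer under both.*

**Lemma 5.** *Fix all keys outside puzzle $i$, a deterministic adaptive strategy of $K$ queries, and samples $\xi_1,\dots,\xi_K$ with at most $k$ ones. The probability that one of the queries solves puzzle $i$ is at most $2^{-m\ell h/8}$.*

The matching upper bound uses the following method.

> **Algorithm 1** (parameter $k\le K$).
> Set $J'=\lceil(5+\frac12\log k)/b\rceil$, $n'=\lceil N/J'\rceil$ and $\eta=\sqrt{\Delta/(Ln'k)}$. The first checkpoint is $0$. In rounds $1,1+J',\dots,1+(n'-1)J'$, one worker does the following.
> 1. From the checkpoint, take $k$ steps $x\leftarrow x-\eta\,g/\|g\|$, where $g$ averages $\lfloor K/k\rfloor$ fresh stochastic gradients. Stay in place if $g=0$.
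> 2. Round each coordinate of the total displacement, without bias, to an adjacent multiple of $\eta\sqrt{k/d}$.
> 3. Append the result to the record over $J'$ rounds, and add it to the checkpoint.
>
> Output a uniformly random one of the $n'k$ points at which a step started.

With exact gradients, the worker can recompute the same displacement in each of the $J'$ rounds, taking the rounding from the seed. In that case, and whenever $J'=1$, the messages can be produced with no storage outside the record. Otherwise the unsent bits wait outside the record, as the model permits.

**Theorem 1.** *Suppose that (1) holds and that*
$$\sigma^2\le\frac{KL\Delta}{2N\log^2(16NM)}.\tag{5}$$
*Then the optimal error of restarted algorithms with identical workers is*
$$\mathcal E\asymp\min_{1\le k\le K}\left\{\frac{L\Delta}{k\,(1+N\min\{1,b/\log2k\})}+\frac{k\sigma^2}K\right\}.\tag{6}$$

*Proof.* **Upper bound.** In Algorithm 1 the rounded displacement, in grid units, is an integer vector of norm at most $2\sqrt{kd}$. Its $\ell_1$ norm is at most $2d\sqrt k$. The number of such vectors is at most
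$$2^d\binom{\lfloor2d\sqrt k\rfloor+d}{d}\le(6e\sqrt k)^d\le2^{J'B},\tag{7}$$
so the displacement fits into $J'$ messages.

By smoothness, a step changes $F$ by at most
$$-\eta\|\nabla F(x)\|+2\eta\|g-\nabla F(x)\|+L\eta^2/2 .$$
Each rounding increases the expected value by at most $L\eta^2k/8$. Summing these bounds gives
$$\mathbb E\|\nabla F(\hat x)\|\le2\sqrt{L\Delta/(n'k)}+2\sqrt{2k\sigma^2/K}.$$
Since $n'\ge N_k/12$, Markov's inequality gives the upper bound in (6).

**Lower bound, step 1: the oracle.** We show that $\mathcal E\ge c\varepsilon_k$ in each of two cases:

- (a) $k=K$, where we take $p=1$;
- (b) $k\ge\log(16NM)$ and $\varepsilon_k\le k\sigma^2/K$, where we take $p=k/(6K)$.

Draw all samples in advance. Except with probability $1/16$, every worker sees at most $k$ ones in every round. This is immediate in case (a). In case (b) it follows from $\binom Kkp^k\le(e/6)^k\le1/(16NM)$.

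**Step 2: stage keys are not guessed.** Let $\mathcal R_i$ be the run of the algorithm with the same seed and samples, but with $u_i$ blank. In this run $\chi_{i'}\equiv0$ for $i'>i$. Hence $\mathcal R_i$ is independent of $u_i$ and of all later puzzles. The probability that, for some $i$, a query or the output of $\mathcal R_i$ matches the true $u_i$ is at most
$$n(NKM+1)2^{-h_0}\le1/16 .$$
Exclude this event.

Let $\tau_i$ be the first round in which a query of the true run solves puzzle $i$, with $\tau_i=\infty$ if there is none. By Lemma 4 and induction over the queries, the true run agrees with $\mathcal R_i$ until the start of round $\tau_i$. If $\tau_i=\infty$, the two runs agree entirely.

**Step 3: every puzzle takes $J$ rounds.** Put $\tau_0=1$. Suppose that $\tau_i$ is finite and $\tau_i<\tau_{i-1}+J$, and let $t=\min\{\tau_{i-1},\tau_i\}$. Consider a worker that solves puzzle $i$ in round $\tau_i$. Its record is its record at the start of round $t$ in $\mathcal R_{i-1}$, followed by at most $J-1$ strings. For $i=1$ the first part is empty.

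List all pairs of a worker and a record of this form, over all $t\le N$ and all possible appended strings. The list has at most $2NM\,2^{(J-1)B}$ entries and does not depend on puzzle $i$. Once we condition on everything except puzzle $i$, each entry is a deterministic strategy of $K$ queries with fixed samples. By Lemma 5, the probability that the samples are as in step 1 and that some entry succeeds for some $i$ is at most
$$2nNM\,2^{(J-1)B}\,2^{-m\ell h/8}\le2N^2M\,2^{-m\ell h/16}\le2N^2M\,2^{-h_0/4}\le1/8 .$$
So, with probability at least $3/4$, we have $\tau_n\ge1+nJ>N$ and the event of step 2 does not occur. Then the output does not match $u_n$, and Lemma 3 gives $\|\nabla F(\hat x)\|\ge1$. By averaging, the same probability bound holds for some fixed assignment of keys.

**Step 4: rescaling.** Put $\varepsilon=\varepsilon_k/(6C_0^2)$ and use the oracle
$$\frac{C_0\varepsilon}L\,f\Big(\frac{Lx}{C_0\sqrt\varepsilon},\xi\Big).$$
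By Lemma 2, its mean is $L$-smooth with gap at most $\Delta$. Its variance is zero in case (a), and at most $\varepsilon_kK/k\le\sigma^2$ in case (b). Gradients are multiplied by $\sqrt\varepsilon$, so $\mathcal E\ge\varepsilon$.

**Step 5: the choice of $k$.** If $\varepsilon_K>\sigma^2$, the minimum in (6) is at most $2\varepsilon_K$, and case (a) applies. Otherwise let $k$ be the smallest index with $\varepsilon_k\le k\sigma^2/K$. Then $k^2\ge KL\Delta/(2N\sigma^2)$, so (5) gives $k\ge\log(16NM)\ge4$, and case (b) applies. The minimum in (6) is at most $2\varepsilon_{k-1}\le4\varepsilon_k$. ∎

**Corollary 1.1.** *Under (1), with exact gradients,*
$$\mathcal E\asymp\frac{L\Delta}{K+NK\min\{1,b/\log2K\}} .$$

**Corollary 1.2.** *Assume (1), (5) and $\sigma>0$, and suppose that $k_0=\lceil\sqrt{KL\Delta/(N\sigma^2)}\,\rceil\le K$. Then*
$$\mathcal E\ge c\sqrt{\frac{L\Delta\sigma^2}{K+NK\min\{1,b/\log2k_0\}}}.$$
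*If $b\ge\log2k_0$, then $\mathcal E\asymp\sqrt{L\Delta\sigma^2/(NK)}$.*

*Proof.* For $k\ge k_0$, apply the inequality of arithmetic and geometric means in (6) and use $N_k\le N_{k_0}$. For $k\le k_0$, use $\varepsilon_k\ge\varepsilon_{k_0}$, $k_0\le2\sqrt{KL\Delta/(N\sigma^2)}$ and $N_{k_0}\le2N$. For the last claim, take $k=k_0$. ∎

**Linear Speedup.** With exact gradients and large $N$, the rate $L\Delta/(NK)$ requires $b=\Omega(\log K)$. Algorithm 1 attains it once $b\ge\frac12\log K+5$. With noise, the loss reaches the statistical term. For example, fix $L,\Delta,\sigma,b,M$ and let $K=N^2$. In dimension (1) and for large $N$, every restarted algorithm has error $\Omega(\sqrt{\log N/(NK)})$, whereas unquantized SGD achieves $O(1/\sqrt{NK})$.

### B. Ring All-Reduce Paradigm

#### 1) Model Design

We now consider AR-QPRSGD, which is Algorithm 1 of [1]. We assume identical workers, exact gradients and a constant stepsize $\gamma$. As in the analysis of [1], norms are transmitted exactly. Let $q=d/M$ be an integer, assume $s^2\ge d$, and put
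$$\Lambda=s^2/q=Ms^2/d .$$
All workers compute the same displacement. For each of its $M$ segments $g\in\mathbb R^q$, the ring forms
$$S_0=0,\qquad S_t=Q_s(S_{t-1}+g)\quad(1\le t\le M),$$
and that segment of the model moves by $S_M/M$.

Our example is a ramp that turns a short descent into a long sideways motion. Quantizing this motion then throws the iterate back up the ramp. The objective depends only on the first segment. Let $w\in\mathbb R^q$ be a unit vector whose last $q-1$ coordinates equal $1/(2s)$, and write
$$\alpha=\langle w,x\rangle,\qquad r=\|x-\alpha w\| .$$
For a parameter $R\ge72$, put $\varrho=r$ if $r\ge R$, and $\varrho=(r^2+R^2)/(2R)$ otherwise. Define
$$F_R(x)=R\varrho+2R^2\sin\vartheta,\qquad\vartheta=\varrho/R+\alpha/R^2.$$

#### 2) Theoretical Analysis

The next lemma is a directional version of the recursive estimate in [1, Lemma 1].

**Lemma 6.** *For $t\le M$ and every fixed unit vector $a$, we have $\mathbb ES_t=tg$ and*
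$$\mathbb E\langle S_t-tg,a\rangle^2\le\frac{M^3\|g\|^2}{2s^2}.$$
*In particular, $\mathbb E\|S_M/M-g\|^2\le d\|g\|^2/(2s^2)$.*

**Lemma 7.** *The function $F_R$ is $7$-smooth and at least $-2R^2$. Suppose that $\gamma\le2/7$ and $\gamma K=R^2$, and take $K$ gradient steps from a point with $r\ge20R$. Then every iterate has $r\ge12R$ and $\|\nabla F_R\|^2\ge1/2$, and the total displacement $g$ satisfies $\|g-R^2w\|\le9R$.*

Let $\mathcal E_{\rm AR}(\gamma)$ be the error of AR-QPRSGD when it outputs its local iterate of smallest gradient.

**Theorem 2.** *In the setting above, suppose that $s^2\ge d\ge5000NM^2$. If $\gamma KL\ge10^6\Lambda$, then*
$$\mathcal E_{\rm AR}(\gamma)\ge\frac{L\Delta}{96K}.\tag{8}$$
*Moreover,*
$$\frac{cL\Delta}{K+N\min\{K,Ms^2/d\}}\le\inf_{\gamma>0}\mathcal E_{\rm AR}(\gamma)\le\frac{CL\Delta}{K+N\min\{K,s^2/d\}}.\tag{9}$$

*Proof.* The quantizer is exact on vectors with one nonzero coordinate. On objectives of one coordinate, the algorithm is therefore gradient descent. If $\gamma>2/L$, the objective $\frac L2(x_1-\sqrt{2\Delta/L})^2$ keeps the squared gradient at least $2L\Delta$. We may thus assume $\gamma\le2/L$ in both lower bounds.

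**Proof of (8).** The algorithm commutes with translations and rescalings. We may therefore take $L=7$, choose the starting point freely, and bound the ratio $\|\nabla F\|^2/(L\Delta)$. Put $R^2=\gamma K\ge10^5\Lambda$, and start $F_R$ at a point with $r=20R$. The gap is at most $24R^2$.

Suppose a round starts with $r\ge20R$, and condition on its starting point. By Lemma 7, $\frac78R^2\le\|g\|\le\frac98R^2$. The unquantized endpoint lies in the span of $w$ and a unit vector $a\perp w$. Put
$$e=S_M/M-g,\qquad\beta=R^2\sqrt q/s,\qquad\text{so that}\quad300R\le\beta\le R^2 .$$
By Lemma 6, each of the three variables
$$\langle e,w\rangle,\qquad\langle e,a\rangle,\qquad\frac1M\Big\langle S_{M-1}-(M-1)g,\frac g{\|g\|}\Big\rangle$$
has second moment at most $\beta^2M/q$. Except with probability $1200M/q$, all three are at most $\beta/20$ in absolute value. We work on this event.

The vector $S_M/M$ lies in $\mu\mathbb Z^q$, where
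$$\mu=\frac{\|S_{M-1}+g\|}{Ms}\ge\frac{\|g\|-\beta/20}s\ge\frac{3R^2}{4s}.$$
The last $q-1$ coordinates of $R^2w$ equal $R^2/(2s)$. Each is at distance at least $R^2/(4s)$ from $\mu\mathbb Z$. Hence
$$\|e\|\ge\sqrt{q-1}\,\frac{R^2}{4s}-9R\ge\frac\beta5-9R .$$
The component of $e$ orthogonal to $w$ and $a$ thus has norm at least $\beta/10-9R\ge20R$. So the next round also starts with $r\ge20R$.

By a union bound, this holds in all rounds with probability at least $1-1200NM^2/d\ge3/4$. Every iterate then satisfies
$$\frac{\|\nabla F_R\|^2}{L\Delta}\ge\frac1{2\cdot7\cdot24R^2}\ge\frac1{96K},$$
because $R^2\le2K/7$.

**Lower bound in (9).** It remains to treat $\gamma KL<10^6\Lambda$. Put $\epsilon^2=L\Delta/(\gamma NKL+1/2)$. Take an objective of one coordinate whose derivative is $-\epsilon$ up to the point $\gamma NK\epsilon$, then rises to zero with slope $L$, and then stays zero. Its gap is $\Delta$. All iterates have squared gradient $\epsilon^2\ge cL\Delta/(N\min\{K,\Lambda\})$.

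**Upper bound in (9).** Take $\gamma=\min\{1,s^2/(dK)\}/L$, and let $\Sigma$ be the sum of the $K$ squared gradient norms in a round. The local steps decrease $F$ by at least $\gamma\Sigma/2$. Their displacement has squared norm at most $\gamma^2K\Sigma$. By Lemma 6, quantization increases the expected value by at most
$$\frac{Ld\gamma^2K\Sigma}{4s^2}\le\frac{\gamma\Sigma}4 .$$
Summing over rounds bounds the mean squared gradient by $4L\Delta/(N\min\{K,s^2/d\})$. Alternatively, $\gamma=1/L$ gives $2L\Delta/K$ within the first round. Take the better choice and apply Markov's inequality. ∎

**Impact of the quantization level $s$.** By the count in (7), the all-gather message fits into $\frac12\log\Lambda+O(1)$ bits per coordinate, apart from its $M$ norms. In the worst case, each round after the first is worth $O(\min\{K,\Lambda\})$ gradient steps. With the same budget, Algorithm 1 makes a round worth $\Omega(K\min\{1,\log2\Lambda/\log2K\})$ steps. At a fixed number of bits per coordinate, the gain from $K$ therefore saturates for AR-QPRSGD, while the optimal gain grows as $K/\log K$.

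## V. Conclusion

For identical workers in high dimension, under the noise condition (5), we determined the optimal rate of restarted algorithms for every bit budget. With exact gradients, preserving $K$ steps of progress per round takes $\Theta(\log K)$ bits per coordinate. Below this precision the best algorithm degrades gradually, while AR-QPRSGD with a constant stepsize stops benefiting from additional local updates.

The restart assumption is essential, since a worker with exact gradients that keeps its full-precision model needs no communication at all. We leave open the optimal rate when (5) fails, and the factor $M$ in (9).

## Appendix

### A. Proof of Lemma 1

*Flat layout.* Let $\hat u_j$ be a codeword nearest to $v_j/a$, with ties broken by a fixed rule. Separation gives part 1. Different distances depend on orthogonal blocks, which gives part 4. The wall acts on a block only when $\|v_j\|>21a$, and then $\langle v_j,v_j-au_j\rangle\ge0$. This gives part 2. If $\|\nabla Z\|<1$, then every $\|v_j\|<22a$, so $r_j\le42$. This gives part 3.

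*Nested layout.* Write $c_j=\sum_{i\le j}a_iu_i$. If $j\ge2$ and $r_j\le5$, then $\|v-c_{j-1}\|\le25a_j$, so $r_{j-1}<1$. Hence at most one distance lies in $[1,5]$, which gives part 4. Part 1 follows by induction if we take $\hat u_j$ nearest to $(v-\sum_{i<j}a_i\hat u_i)/a_j$.

For $i<j$ we have $\|c_j-c_i\|\le20a_i/31$. Thus $r_i\ge1$ implies $\langle v-c_i,v-c_j\rangle\ge0$. Also $\|c_j\|<21a_1$, so $\langle v,v-c_j\rangle\ge0$ wherever $\nabla Z\ne0$. This gives part 2. Finally, $\|\nabla Z\|<1$ implies $r_1\le42$, and $r_j\le32r_{j-1}+20$ always holds. This gives part 3. ∎

### B. Proof of Lemma 2

Say that a smooth function has *scale $a$* if its value, gradient and Hessian are bounded by $C$, $C/a$ and $C/a^2$. We use three facts.

1. Sums and products of a bounded number of functions of scale at least $ca$ have scale $a$.
2. A finite sum of functions of scale $a$, of which at most one is nonzero at any point, has scale $a$. Indeed, on a dense open set the sum agrees locally with one term or with zero, and the bounds extend by continuity.
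3. If $E\ge0$ and $\|\nabla^2E\|\le\lambda$ everywhere, then $\|\nabla E\|^2\le2\lambda E$.

Fact 3 shows that $\psi(1-E)$ has scale $\lambda^{-1/2}$, because it vanishes where $E\ge1$. By Lemma 1, the $\chi_{ijl}$ therefore have scale $1$, and the $\theta_{ij}$ have scale $\sqrt\ell$. The functions $\chi_{ij}$, $\chi_i$ and $\theta_i$ have scale $\sqrt k$. Directly from the definitions, $\phi(r_{ijl})$ has scale $1$, and $\phi(r_{ij})$ and $\phi(r_i)$ have scale $\sqrt k$.

Lemma 1 and fact 2 give $0\le H_{ij}\le C\ell$ and $\|\nabla^2H_{ij}\|\le C$. By fact 3, $H_{ij}/\ell$ has scale $\sqrt\ell$.

By (2), $a_j\le\ell\le4k$. The second sum in $G_i$, divided by $\ell$, thus has scale $\sqrt\ell$. The first sum is at most $Cm\ell\le Ck$ and has Hessian norm at most $C\ell/k\le C$. Hence $0\le G_i\le Ck$ and $\|\nabla^2G_i\|\le C$, so $G_i/k$ has scale $\sqrt k$.

The same argument gives $0\le\Psi\le Cnk$ and $\|\nabla^2\Psi\|\le C$. The walls are nonnegative, vanish at the origin, and have bounded Hessians. Since $n\le CN_k$, the first two claims follow. Finally, $U$ has scale $1$, and the variance equals $(1/p-1)\|\nabla U\|^2$. ∎

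### C. Proof of Lemma 3

Regard the expressions in (3) as functions of the distances, treated as independent variables. Let $D=1,\ell,k$ on the three lines, respectively. For a key with index $\nu$, let $a_\nu$ be the normalizing factor in $r_\nu$, so that $\|\nabla r_\nu\|=1/a_\nu$ where $r_\nu>0$. By (2), $a_\nu\le D$ on the line to which the key belongs.

*Monotonicity.* We show, line by line, that each expression is nondecreasing in every distance. Each bracket is nonnegative and nondecreasing, because $\theta$ and $\phi$ are nonnegative and nonincreasing. The only decreasing factor is $\psi(1-\sum_{i<j}\delta_i)$ inside $\chi_j$.

This factor contributes to the derivative in $r_i$ only if $2<r_i<3$ and $j$ is the first index with $r_j\ge3$. So only one $j$ contributes, and its contribution is at least $-C'D$. Here $C'$ depends only on the profiles and on the constants of the preceding lines. Choose the constant $A$ of the current line to be $C'+1$.

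All partial derivatives are then nonnegative. In addition, the derivative of a line in one of its own distances is at least $D$ when that distance lies in $[2,4]$.

*No cancellation.* The gradient $\nabla F$ is the sum of the wall gradients and the vectors $(\partial\Psi/\partial r_\nu)\nabla r_\nu$. A coefficient is nonzero only if $r_\nu>1$. A digit also requires $\chi_i\neq0$, and a pin requires $\chi_i\chi_{ij}\ne0$. Thus at most one list of keys contributes in each of $y,z,v$.

By Lemma 1, all these vectors have pairwise nonnegative inner products. Hence $\|\nabla F\|$ is at least the norm of each of them. We may assume that every wall gradient has norm below $1$. It then suffices to find $\nu$ with $\partial\Psi/\partial r_\nu\ge a_\nu$.

*A large derivative.* Since $x$ does not match $u_n$, there is a first $i$ with $r_i>2$. If $r_i\le4$, take $\nu=i$. Otherwise $\chi_i=1$, and $4<r_i\le84$ by Lemma 1. If all $r_{ij}\le2$, then $\theta_i=1$, and $\phi'(r_i)\le-1$ again allows $\nu=i$.

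In the remaining case, let $j$ be the first index with $r_{ij}>2$. Since $\chi_i=1$, the partial derivatives of $\Psi$ are at least those of $G_i$. The same reasoning allows $\nu=(i,j)$ if $r_{ij}\le4$, or if all $r_{ijl}\le2$.

Otherwise $\chi_{ij}=1$, and there is a first $l$ with $r_{ijl}>2$. Then $\partial\Psi/\partial r_{ijl}\ge\partial H_{ij}/\partial r_{ijl}\ge1$. This comes from $\rho$ if $r_{ijl}\le4$, and from $\phi$ otherwise. ∎

### D. Proof of Lemma 4

Call a distance *affected* if it depends on a key in $S$. By Lemma 1, every affected distance exceeds $5$ near the query point, under both assignments. So all the functions $\rho(r)$, $\chi$ and $\theta$ agree near that point.

The two oracles can therefore differ only in terms containing $\phi(r_\nu)$ with $r_\nu$ affected. Such a term is a constant times $\phi(r_\nu)$ times the corresponding product in (4).

If $u_\nu\in S$, the product vanishes at the query point, because the key is not revealed. Otherwise $u_\nu$ is a digit $u_{ij}$ preceded by a digit in $S$, and then $\chi_{ij}=0$. The product is smooth and nonnegative, so its gradient vanishes there too. The term contributes to neither the value nor the gradient. ∎

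### E. Proof of Lemma 5

Call a key of puzzle $i$ *guessed* if some query matches it and no query before its first match reveals it. The *pattern* of a run lists the guessed keys with the times of their first matches. There are at most $(K+1)^{m\ell+m}\le(K+1)^{2m\ell}$ patterns.

Fix a pattern with guessed set $S$, and fix the keys outside $S$. We claim that at most one assignment of $S$ produces this pattern. Take two such assignments, and suppose that their first $t$ queries agree. The first query does so automatically. Keys of $S$ first matched by time $t$ equal the guesses of those queries, so they agree. The other keys of $S$ are neither matched nor revealed at time $t$. By Lemma 4, the answers at time $t$ agree, and so does the next query. Induction proves the claim.

A pattern therefore has probability at most $2^{-W}$, where $W$ counts $\ell h$ for each guessed digit and $h$ for each guessed pin.

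Suppose the run solves the puzzle, and let $m'$ be the number of digits that were not guessed. Each of them was revealed, so more than $\ell/2$ of its pins were matched. At most $k$ pins are revealed in the whole run. Hence at least $m'\ell/2-k$ pins were guessed. By (2),
$$W\ge(m-m')\ell h+(m'\ell/2-k)h\ge(m\ell/2-k)h\ge m\ell h/4 .$$
Since $h\ge16\log(K+1)$, the total probability is at most $(K+1)^{2m\ell}\,2^{-m\ell h/4}\le2^{-m\ell h/8}$. ∎

### F. Proof of Lemma 6

Put $V_t=\|S_{t-1}+g\|^2$. Given the past, the coordinates of the $t$-th rounding error are independent and centered, with variances at most $V_t/(4s^2)$. Errors at different hops are orthogonal in $L^2$. By induction,
$$\mathbb EV_t\le t^2\|g\|^2+\frac q{4s^2}\sum_{j<t}\mathbb EV_j\le2t^2\|g\|^2,$$
where we used $Mq\le s^2$. Thus
$$\mathbb E\langle S_t-tg,a\rangle^2\le\sum_{j\le t}\frac{\mathbb EV_j}{4s^2}\le\frac{M^3\|g\|^2}{2s^2}.$$
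Summing over an orthonormal basis gives the last claim. ∎

### G. Proof of Lemma 7

The gradient of $\varrho$ has norm at most $1$ and is $1/R$-Lipschitz. So $\|\nabla\vartheta\|^2\le2/R^2$, and $\nabla\vartheta$ is $1/R^2$-Lipschitz. It follows that $\nabla F_R$ is Lipschitz with constant $1+2(2+1)=7$. The lower bound on $F_R$ is immediate.

Where $r\ge R$,
$$\partial_\alpha F_R=2\cos\vartheta,\qquad\partial_rF_R=R(1+2\cos\vartheta).$$
Hence $\partial_rF_R/R-\partial_\alpha F_R=1$, which gives $\|\nabla F_R\|^2\ge1/2$.

Consider a step from a point with $r\ge12R$. It changes $r$ by less than $R$ and preserves the direction of $x-\alpha w$. It increases $\alpha-r/R$ by exactly $\gamma$, and it maps $\vartheta$ to
$$\vartheta-\gamma\big[1+2(1+R^{-2})\cos\vartheta\big].$$
This map is increasing and has a fixed point in every interval of length $2\pi$. Its orbits therefore stay within $2\pi$ of their starting point.

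As long as the preceding iterates have $r\ge12R$, after $t\le K$ steps we have
$$\vartheta_t-\vartheta_0=(1+R^{-2})\frac{r_t-r_0}R+\frac{\gamma t}{R^2}.$$
Thus $|r_t-r_0|\le(2\pi+1)R\le8R$. By induction, $r_t\ge12R$ throughout. Finally,
$$|\alpha_K-\alpha_0-R^2|=|r_K-r_0|/R\le8,$$
so $\|g-R^2w\|\le8R+8\le9R$. ∎
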